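\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}

\title{An Index Theorem for Zero-Sum Halting Bandit Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two opponents share a collection of independent bandits. The player to move activates one and collects its reward from the other player. The activation then keeps the turn, passes it, or halts the game. We prove that it is optimal for both players to activate a bandit of largest index, and we give a product formula for the value. In particular, the Gittins index theorem holds for negative discount factors. The value formula needs no assumption on halting, which settles, for absolutely summable rewards, the case of infinite halting times left open by Cowan, Katehakis and Ross. We also determine exactly which finite projects with several moves obey the formula, and we show that no index rule exists strictly between pure rivalry and pure cooperation.
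\end{abstract}

\section{Introduction}

We consider halting bandits that are controlled by two opponents. In the model of Cowan, Katehakis and Ross \cite{CKR}, a controller advances one of $N$ independent projects in each round, the others stay frozen, and everything stops when one project is completed or breaks down. Halting singles out a project. If two rivals take turns at the controls, it also singles out a \emph{player}: the one who finished the project, or broke it. Each player must then weigh an immediate reward against the risk of handing a ripe project to the opponent, and must consider whose turn it will be many rounds later.

In our model the rewards, the halting probabilities and the probabilities of losing the turn are arbitrary functions of the state of the activated bandit. The result is a zero-sum stochastic game with exponentially many positions. It contains the one-controller problem, in which the turn never passes. It also contains the discounted bandit played in strict alternation, and a competitive form of Pandora's problem.

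Our central result, Theorem~\ref{thm:main}, is that this game decomposes completely. Each state of each bandit has an index $\rho^i(x^i)$ and a function $\psi^i(x^i,\cdot):\R\to[-1,1]$, both computed from that bandit alone. Activating a bandit of largest index is optimal for either player, against every strategy of the opponent. When the indices are finite, the value to the player to move is
\[
V(x^1,\dots,x^N)=\int_{\R}\Big(\one_{\{m\ge0\}}-\prod_{i=1}^N\psi^i(x^i,m)\Big)\,dm .
\]
Under the halting assumptions of \cite{CKR}, the index is the saddle value, over two stopping times, of
\[
\frac{\text{expected net reward of a block of activations}}
{\PP(\text{the block halts})+2\,\PP(\text{it ends with the opponent to move})},
\]
and all indices of an $n$-state bandit can be found in $O(n^3)$ operations.

Exact optimality requires only that no bandit can keep the turn forever. The value formula, with explicit nearly optimal strategies, holds even without that requirement. For one controller this answers the question about infinite halting times raised at the end of Section~3 of \cite{CKR}. We also find the limits of the decomposition. Theorem~\ref{thm:choices} gives a necessary and sufficient condition for a finite project with several moves per state to obey the formula, and it covers branching bandits. Proposition~\ref{prop:lambda} shows that there is no index rule if each player values the other's rewards with a weight strictly between $-1$ and $1$.

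The closest earlier work in method is that of Whittle \cite{Whittle}. The retirement option, the product formula for one controller, and the idea of checking that formula in the optimality equation are his. Like the other proofs of the theorem of Gittins \cite{Gittins}, such as \cite{Weber,Tsitsiklis,CKR}, and the extensions in \cite{Nash,DFR,CK}, his argument concerns nonnegative transition weights. The value with retirement is then increasing and convex in the retirement payment. With an opponent the weights are signed, that value is in general neither monotone nor convex, and the factors $\psi^i$ may change sign any number of times. Our main observation is that the cost of an activation can be written so that its sign follows from $|\psi^i|\le1$ alone. A contraction estimate in total variation then removes the need for discounting, bounded rewards or halting.

The closest earlier results on games concern play without chance. For two players who remove known coins from the tops of stacks, Idziaszek \cite{Idziaszek} gives an optimal strategy that merges adjacent coins and then plays greedily. Bermond et al.\ \cite{Bermond} study such grabbing games on acyclic digraphs, including unions of paths, and related games on general graphs are PSPACE-complete \cite{Cibulka}. The temperature of a combinatorial game \cite{Hanner,Berlekamp} resembles an index, but in general it yields only approximately optimal play. For multi-player bandits with simultaneous moves, a different problem, we refer to \cite{BH,BP}. We know of no earlier index theorem for the stochastic turn-taking game.

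Section 2 sets up the game. Section 3 studies a single bandit against a retirement option and defines the index. Section 4 solves the game. Section 5 treats computation, applications and further models. Section 6 contains the deferred proofs.

\section{Problem Formulation}

\subsection{Probability Framework}

A \emph{bandit} consists of a measurable state space $E$, a measurable reward $r:E\to\R$, and two nonnegative kernels $K$ and $L$ on $E$ whose sum $Q=K+L$ is substochastic. A player who activates it in state $x$ receives $r(x)$ from the opponent. Then one of three things happens:
\begin{itemize}
\item with probability $K(x,dy)$, the bandit moves to $dy$ and the player \emph{keeps} the turn;
\item with probability $L(x,dy)$, it moves to $dy$ and the player \emph{loses} the turn;
\item with probability $h(x)=1-Q\one(x)$, it \emph{halts} and the game ends.
\end{itemize}
We write
\[
P=K-L,\qquad d=1-P\one=h+2L\one\ge0 .
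\]
Note that $|Pf|\le Q|f|$. There are $N$ independent bandits, distinguished by superscripts, which we omit when discussing one of them. The player to move must activate exactly one bandit, and the others remain frozen.

\medskip\noindent\textbf{Assumption 1.} For each bandit and each state, $S(x):=\sum_{t\ge0}Q^t|r|(x)<\infty$.

\medskip\noindent\textbf{Assumption 2.} For each bandit and each state, $K^t\one(x)\to0$ as $t\to\infty$.

\medskip
Assumption 1 is in force throughout. It gives $S=|r|+QS$ and $Q^nS\to0$ pointwise. Assumption 2 is used only where stated. It says that a bandit cannot keep the turn forever, and it is automatic under strict alternation, where $K=0$.

\begin{remark}
A state may record the bandit's entire past. Payments that depend on the transition, such as a prize or a penalty for causing the halt, enter through their conditional mean $r$. If $L=0$ and $r$ is the expected increment of a reward process, we obtain the collective payout model of \cite{CKR}, and Assumption 2 becomes almost sure halting. Assumption 1 is an absolute summability condition, whereas \cite{CKR} asks only that the supremum of the reward process be integrable. We use it because the other bandits can change the sign with which each increment is counted.
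\end{remark}

\subsection{Strategies and Global Information}

Fix an initial position $\bx=(x^1,\dots,x^N)$. Sample in advance, independently for each $i$, the run $(X^i_t,\eps^i_t)_{t\ge0}$ that bandit $i$ would have under uninterrupted activation. Here $X^i_t$ is the state, $\eps^i_0=1$, and at each step $\eps^i_t$ is multiplied by $1$, $-1$ or $0$ according as the turn is kept, the turn is lost, or the bandit halts. The halting time is $\sigma^i=\inf\{t:\eps^i_t=0\}\le\infty$. Functions of the state are set to zero after halting.

Player I moves first. A \emph{strategy} selects a bandit measurably from the observed history, possibly with independent randomization. Both players observe all activations and their outcomes. Given two strategies, let $\pi(s)$ be the bandit activated in round $s$, let $T^i(s)$ count the activations of $i$ before round $s$, and put
\[
\bX_s=\big(X^i_{T^i(s)}\big)_{i\le N},\qquad
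\eps_s=\prod_i\eps^i_{T^i(s)},\qquad
r_s=r^{\pi(s)}\big(\bX_s^{\pi(s)}\big).
\]
Thus $\eps_s$ is $1$ if I is to move, $-1$ if II is to move, and $0$ if the game has ended. Player I maximizes, and II minimizes,
\[
J=\E\sum_{s\ge0}\eps_s r_s .
\]
The game has \emph{value} $v$ if $\sup_{\rm I}\inf_{\rm II}J=\inf_{\rm II}\sup_{\rm I}J=v$. A strategy is \emph{optimal} if it guarantees $v$.

Let $\mathcal G_s$ be generated by the history up to and including the choice $\pi(s)$. Given $\mathcal G_s$, the unseen parts of the runs are independent chains started from the current states. Hence the integrable variable $W=\sum_i\sum_t|r^i(X^i_t)|$ satisfies
\begin{equation}\label{eq:dom}
\sum_{u<s}|\eps_ur_u|+|\eps_s|\sum_iS^i(\bX^i_s)\le\E[W\mid\mathcal G_s].
\end{equation}

\begin{example}\label{ex:urn}
Each of $N$ urns contains exactly one winning ticket. The players alternately choose an urn and draw from it without replacement. The first to find a winning ticket receives one unit from the other. An urn with $k$ tickets has $r(k)=h(k)=1/k$, $K=0$ and $L(k,k-1)=1-1/k$. We solve this game in Section 5.
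\end{example}

\section{The Solo Game}

\subsection{Profiles and Indices}

Take one bandit, and allow the player to move to \emph{retire}, that is, to collect $m\in\R$ from the opponent and end the game. The rules are the same for both players, so the value to the mover should satisfy
\begin{equation}\label{eq:solo}
\varphi(x,m)=\max\{m,\ r(x)+P\varphi(x,m)\}.
\end{equation}
Here and below, kernels act on the state variable. Define
\[
\varphi_0(x,m)=m^+,\qquad \varphi_{n+1}=\max\{m,\ r+P\varphi_n\}.
\]
For a continuous $f:\R\to\R$, let $\|f\|$ be its total variation plus $|f(+\infty)|$. This dominates $\sup|f|$.

\begin{proposition}\label{prop:profile}
The functions $\varphi_n$ converge to a solution $\varphi$ of \eqref{eq:solo}. They and $\varphi$ are jointly measurable and $1$-Lipschitz in $m$, and
\begin{equation}\label{eq:norm}
\|\varphi(x,\cdot)-\varphi_n(x,\cdot)\|\le Q^nS(x),\qquad n\ge0 .
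\end{equation}
For each $m$, $\varphi(\cdot,m)$ is the only measurable solution with $|\varphi-m^+|\le S$.
\end{proposition}

The proof is in Section 6.

\begin{definition}
We call $\varphi$ the \emph{profile} of the bandit. Its \emph{index}, \emph{slope} and \emph{surplus} at $x$ are
\begin{gather*}
\rho(x)=\inf\{m:\varphi(x,m)=m\},\qquad
\psi(x,m)=\limsup_{k\to\infty}k\big[\varphi(x,m+\tfrac1k)-\varphi(x,m)\big],\\
c(x)=\lim_{m\to\infty}\big(\varphi(x,m)-m\big).
\end{gather*}
\end{definition}

The function $\varphi(x,m)-m$ is continuous, nonnegative and non-increasing in $m$, and $\varphi\ge-S$. So $\rho$ is measurable with values in $(-\infty,\infty]$, and
\begin{equation}\label{eq:split}
\varphi(x,m)=m\ \text{ for } m\ge\rho(x),\qquad
\varphi(x,m)=r(x)+P\varphi(x,m)\ \text{ for } m\le\rho(x).
\end{equation}
The slope is jointly measurable and is a version of $\partial\varphi/\partial m$. Taking increments in \eqref{eq:split} and using Fubini's theorem, we get for each $x$
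\begin{equation}\label{eq:slope}
|\psi|\le1,\qquad \psi(x,m)=1\ \text{ for } m\ge\rho(x),\qquad
\psi(x,m)=P\psi(x,m)\ \text{ for a.e. } m<\rho(x).
\end{equation}
The surplus is nonnegative, and it matters only at states that surely keep the turn:
\begin{equation}\label{eq:inf}
\rho(x)<\infty\ \Rightarrow\ c(x)=0,\qquad\qquad \rho(x)=\infty\ \Rightarrow\ d(x)=0 .
\end{equation}
For the second implication, $\rho(x)=\infty$ gives $m\le r+P\varphi\le(1-d)m+S$ at $x$ for all $m\ge0$.

Let $H(m)=\one_{\{m\ge0\}}$. The case $n=0$ of \eqref{eq:norm} reads
\begin{equation}\label{eq:L1}
c(x)+\int_\R|\psi(x,m)-H(m)|\,dm\le S(x).
\end{equation}
Put $R(x)=\varphi(x,-\infty)$. Integrating the slope, and letting $m\to-\infty$ in \eqref{eq:split} with dominated convergence, gives
\begin{equation}\label{eq:R}
R=c+\int_\R(H-\psi)\,dm,\qquad R=r+PR .
\end{equation}

\begin{example}[Decreasing stacks]\label{ex:stack}
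Let $b_1>\dots>b_k>b$, with $k\ge0$. A \emph{stack} pays $2b_1,\dots,2b_k$ in order, passing the turn each time, and then pays $b$ and halts. Its last state has profile $\max\{m,b\}$. If a state $y$ has index below $b_l$, then $2b_l-\varphi(y,m)-m$ is non-increasing and equals $2(b_l-m)$ near $b_l$. So placing $2b_l$ on top of $y$ gives index $b_l$ and reverses the slope below $b_l$. By induction the full stack has $c=0$ and
\[
\psi(m)=\one_{\{m\ge b\}}\,(-1)^{\#\{l:\ b_l>m\}}.
\]
\end{example}

\subsection{Block Values}

The index has a ratio form, which extends the solo payout index of \cite{CKR} and the generalized index of Sonin \cite{Sonin}. Start a bandit at $x$. For a stopping time $1\le\tau\le\sigma$ of its run, define the \emph{block value}
\[
\rho(x,\tau)=\frac{\E\sum_{t<\tau}\eps_t\,r(X_t)}{\PP(\eps_\tau=0)+2\,\PP(\eps_\tau=-1)} .
\]
Let $\mathcal T_\pm$ be the set of such stopping times with $\eps_\tau\in\{0,\pm1\}$. Thus each player may end the block only on his own turn, as in a stopping game of Dynkin \cite{Dynkin}.

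\begin{proposition}\label{prop:ratio}
If $h(x)>0$ and $\sigma<\infty$ almost surely, then
\[
\rho(x)=\sup_{\tau\in\mathcal T_+}\inf_{\tau'\in\mathcal T_-}\rho(x,\tau\wedge\tau')
=\inf_{\tau'\in\mathcal T_-}\sup_{\tau\in\mathcal T_+}\rho(x,\tau\wedge\tau').
\]
A saddle point is $\tau_\pm=\sigma\wedge\inf\{t\ge1:\eps_t=\pm1,\ \rho(X_t)\le\rho(x)\}$.
\end{proposition}

The proof is in Section 6. When $L=0$ we have $\mathcal T_-=\{\sigma\}$, and $\rho$ is the index of \cite{CKR}.

\section{The Collective Game}

\subsection{The Cost of an Activation}

For a position $\bx$ define
\begin{equation}\label{eq:V}
V(\bx)=\sum_{i=1}^Nc^i(x^i)+\int_\R\Big(H(m)-\prod_{i=1}^N\psi^i(x^i,m)\Big)\,dm .
\end{equation}
For numbers in $[-1,1]$ we have
\begin{equation}\label{eq:prod}
\Big|\prod_ia_i-\prod_ib_i\Big|\le\sum_i|a_i-b_i| .
\end{equation}
So \eqref{eq:L1} shows that the integral converges absolutely, and that
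\begin{equation}\label{eq:Vbounds}
|V(\bx)|\le\sum_iS^i(x^i),\qquad V(\bx)\ge-\min_iS^i(x^i).
\end{equation}
The second bound holds because the integrand is nonnegative for $m\ge0$, and is at least $-|\psi^i(x^i,m)|$ for $m<0$ and every $i$.

The \emph{cost} of activating bandit $i$ is
\[
g^i(\bx)=V(\bx)-r^i(x^i)-\int P^i(x^i,dy)\,V(y,\bx^{-i}),
\]
where $(y,\bx^{-i})$ is $\bx$ with $x^i$ replaced by $y$.

\begin{theorem}[The Cost Identity]\label{thm:cost}
Fix $\bx$ and $i$. Put $C=\sum_{j\ne i}c^j(x^j)$ and $\Psi(m)=\prod_{j\ne i}\psi^j(x^j,m)$. Then
\begin{equation}\label{eq:cost}
g^i(\bx)=d^i(x^i)\,C+\int_{\rho^i(x^i)}^\infty\big(1-P^i\psi^i(x^i,m)\big)\big(1-\Psi(m)\big)\,dm .
\end{equation}
Consequently $g^i(\bx)\ge0$, with equality if bandit $i$ has a largest index. If $h^j(x^j)>0$ for all $j$, equality holds only in that case.
\end{theorem}

\begin{proof}
Write $H-\psi^i\Psi=(H-\psi^i)+\psi^i(1-\Psi)$. By \eqref{eq:R}, for every state $y$ of bandit $i$,
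\begin{equation}\label{eq:sep}
V(y,\bx^{-i})=R^i(y)+C+\int_\R\psi^i(y,m)\big(1-\Psi(m)\big)\,dm .
\end{equation}
The integrand is bounded in absolute value by $2|\psi^i-H|+H|1-\Psi|$. The integral of this bound is at most $2S^i(y)+\sum_{j\ne i}S^j(x^j)$. We may therefore integrate \eqref{eq:sep} against $P^i(x^i,dy)$ and exchange the integrals. Since $R^i=r^i+P^iR^i$,
\[
g^i(\bx)=d^i(x^i)\,C+\int_\R\big(\psi^i-P^i\psi^i\big)(x^i,m)\,\big(1-\Psi(m)\big)\,dm .
\]
Now \eqref{eq:slope} gives \eqref{eq:cost}. Both factors under the integral are nonnegative, because $|P^i\psi^i|\le1-h^i$ and $|\Psi|\le1$. Hence $g^i\ge0$.

Suppose $i$ has a largest index. If that index is finite, then $C=0$ by \eqref{eq:inf}, and $\Psi=1$ on the range of integration. If it is infinite, the range is empty and $d^i(x^i)=0$. In both cases $g^i=0$.

Finally let all $h^j(x^j)$ be positive, so that all indices are finite, and suppose $\rho^j>\rho^i$. For almost every $m\in(\rho^i,\rho^j)$ we have $|\Psi|\le|P^j\psi^j|\le1-h^j$. Thus $g^i\ge h^ih^j(\rho^j-\rho^i)>0$.
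\end{proof}

\subsection{The Optimal Strategies}

An \emph{index strategy} always activates a bandit of largest current index, with ties broken arbitrarily. An \emph{$n$-step index strategy} does the same, except that for a bandit already activated $t$ times it computes the index from $\varphi_{(n-t)^+}$ in place of $\varphi$.

\begin{theorem}[The Index Theorem for Two Players]\label{thm:main}
Let Assumption 1 hold.
\begin{enumerate}
\item[(a)] The game started at $\bx$ has the value $V(\bx)$ of \eqref{eq:V}. For either player, every $n$-step index strategy guarantees this value to within $2\eta_n$, where $\eta_n=\sum_i(Q^i)^nS^i(x^i)\to0$.
\item[(b)] If Assumption 2 also holds, every index strategy is optimal, for either player and from every position.
\end{enumerate}
\end{theorem}

\begin{proof}
We show what Player I can guarantee. The argument for II is the same with $\eps_s$ replaced by $-\eps_s$.

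\emph{Step 1: a submartingale.} For any two strategies let
\[
M_s=\sum_{u<s}\eps_ur_u+\eps_sV(\bX_s).
\]
By \eqref{eq:dom} and \eqref{eq:Vbounds}, $|M_s|\le\E[W\mid\mathcal G_s]$, so $M$ is uniformly integrable. The sign $\eps_s$ is preserved by $K$, reversed by $L$ and set to zero by halting. Therefore
\begin{equation}\label{eq:drift}
\E[M_{s+1}-M_s\mid\mathcal G_s]=-\eps_s\,g^{\pi(s)}(\bX_s).
\end{equation}
Let I use an index strategy. By Theorem~\ref{thm:cost}, the right side is zero when I moves and nonnegative when II moves. So $M$ is a submartingale, and it converges almost surely and in $L^1$. The series $\sum_u\eps_ur_u$ converges absolutely. Hence $\ell=\lim_s\eps_sV(\bX_s)$ exists, and
\begin{equation}\label{eq:ell}
J\ge V(\bx)-\E\,\ell .
\end{equation}

\emph{Step 2: $\ell\le0$ almost surely outside the event $F=\{\eps_s=1\text{ for all large }s\}$.} If the game halts, then $\ell=0$. Otherwise some bandit is activated infinitely often. For each $i$, the process $S^i(X^i_t)$ is a nonnegative supermartingale whose mean tends to zero, so it tends to zero almost surely. The second bound in \eqref{eq:Vbounds} now gives $\liminf_sV(\bX_s)\ge0$. Outside $F$ we have $\eps_s=-1$ infinitely often, and the limit along those rounds shows that $\ell\le0$.

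\emph{Step 3: proof of (b).} On $F$, some run has $\eps^i_t$ nonzero and constant from some time on. By the Markov property and Assumption 2, this has probability zero. Steps 1 and 2 give $J\ge V(\bx)$.

\emph{Step 4: proof of (a).} Give each bandit a counter $k$, which starts at $n$ and becomes $(k-1)^+$ on activation. Replace its reward by $r(x)\one_{\{k>0\}}$. Since $\varphi_0=\max\{m,P\varphi_0\}$, the profile of this truncated bandit at $(x,k)$ is $\varphi_k(x,\cdot)$. The index strategies of the truncated game are thus the $n$-step index strategies. A bandit with counter zero has index $0$ and slope $H$.

Apply Steps 1 and 2 to the truncated game, writing $V_n$ for its function \eqref{eq:V}. At most $nN$ activations have a positive counter. So on $F$, in every sufficiently late round, Player I activates a bandit with counter zero. In such a round all indices are at most $0$ and one slope is $H$, whence $V_n=0$. Thus $\ell=0$ on $F$, and I guarantees $V_n(\bx)$ in the truncated game.

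For any two strategies, truncation changes $J$ by at most $\sum_i\E\sum_{t\ge n}|r^i(X^i_t)|=\eta_n$. Also $|V(\bx)-V_n(\bx)|\le\eta_n$, by \eqref{eq:norm} and \eqref{eq:prod}. So I guarantees $V(\bx)-2\eta_n$ in the original game.
\end{proof}

\begin{remark}
The product has a simple meaning when the bandits halt almost surely. Let $\tau(m)$ be the first time at which a bandit has halted or has index at most $m$. By \eqref{eq:slope} and optional stopping, $\psi(x,m)=\E\,\eps_{\tau(m)}$ for almost every $m$. Under index play, once all indices have fallen to $m$, the player to move is determined by a product of independent signs, one from each bandit. The mean of that product is $\prod_i\psi^i(x^i,m)$.
\end{remark}

\subsection{One Controller and Infinite Halting Times}

Theorem~\ref{thm:main}(a) gives the value and nearly optimal policies for one controller when the halting times may be infinite. We can also identify the optimal policies. The two conditions below are the explicit forms, for this problem, of the thrifty and equalizing conditions of Dubins and Savage \cite{DS}.

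\begin{corollary}
Suppose that every bandit has $L=0$ and $h>0$ everywhere, but need not halt almost surely. A policy attains the value $V(\bx)$ if and only if, almost surely,
\begin{enumerate}
\item[(i)] it always activates a bandit of largest index, and
\item[(ii)] if the game never halts, every bandit activated only finitely often is left in a state of index at most $0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Here $\eps_s\ge0$, so $M$ is a uniformly integrable supermartingale under every policy. By \eqref{eq:drift},
\[
V(\bx)-J=\E\sum_s\eps_s\,g^{\pi(s)}(\bX_s)+\E\,\ell .
\]
By Theorem~\ref{thm:cost}, the first term is nonnegative and vanishes exactly under (i). If the game halts, $\ell=0$. Otherwise let $I$ be the set of bandits activated finitely often, with final states $y^j$. The slopes of the remaining bandits, of which there is at least one, satisfy $\int|\psi^i-H|\,dm\to0$ by \eqref{eq:L1} and Step 2. All surpluses are zero. Hence
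\[
\ell=\int_0^\infty\Big(1-\prod_{j\in I}\psi^j(y^j,m)\Big)\,dm\ge0 .
\]
We have $\psi^j=1$ above $\rho^j(y^j)$, and $|\psi^j|\le1-h^j(y^j)$ almost everywhere below it. So $\ell=0$ exactly when $\rho^j(y^j)\le0$ for all $j\in I$.
\end{proof}

In the example of \cite{CKR}, one bandit pays $100$ on halting but halts with total probability $1/2$, and the other halts at once and pays $50$. The profiles are $m^++\frac12(100-m^+)^+$ and $\max\{m,50\}$, so \eqref{eq:V} gives the value $75$. The only policy satisfying (i) violates (ii), which is why no optimal policy exists there.

\section{Additional Models}

\noindent\textbf{1. Finite bandits.} The state elimination of Tsitsiklis \cite{Tsitsiklis} and Sonin \cite{Sonin} remains valid with signs. For a single $m$, \eqref{eq:solo} is then a diagonally dominant complementarity problem, for which such pivoting is known \cite{PC}.

\begin{proposition}\label{prop:alg}
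Let $E$ be finite with $h>0$, and let $z$ maximize $r/d$. Then $\rho(z)=r(z)/d(z)$ is the largest index. The other states have the same indices as in the bandit on $E\setminus\{z\}$ given by
\[
P'(x,y)=P(x,y)+\frac{P(x,z)P(z,y)}{1-P(z,z)},\qquad
r'(x)=r(x)+\frac{P(x,z)\,r(z)}{1-P(z,z)} .
\]
Hence all indices are found in $O(|E|^3)$ arithmetic operations.
\end{proposition}

The proof is in Section 6.

\medskip\noindent\textbf{2. Negative discount factors.} Let the players alternate on ordinary bandits with transition kernels $p$, bounded rewards and discount factor $\beta\in(0,1)$, each maximizing his discounted rewards less those of the other. Then $P=-\beta p$, so Theorem~\ref{thm:main} is the Gittins theorem with discount factor $-\beta$. Since $\varphi\ge m$, equation \eqref{eq:split} gives $\rho\le r/(1+\beta)$. The right side is the index of a bandit that pays $r$ forever. Thus the exploration bonus of the classical index becomes a penalty.

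\medskip\noindent\textbf{3. Competitive search.} In Example~\ref{ex:urn}, induction in \eqref{eq:solo} gives $\varphi(k,m)=m^+$ for even $k$, and $\varphi(k,m)=\max\{m,\frac1k-\frac{k-1}{k}m^+\}$ for odd $k$. The indices are $0$ and $1/(2k-1)$ respectively. It is therefore optimal to draw from the smallest \emph{odd} urn, and from any urn if all are even.

In Pandora's problem \cite{Weitzman}, suppose that opening a box costs $\kappa$, reveals an integrable prize $v$ and passes the turn. Taking any revealed prize ends the game, and each player maximizes the difference of the two net gains. An open box has index $v$. The index of a closed box is the root of $2m+\kappa+\E(v-m)^+=0$.

\medskip\noindent\textbf{4. Bandits that drop out.} Suppose each bandit is finite and almost surely either halts or reaches a \emph{spent} state, in which it cannot be activated. The game ends at a halt or when all bandits are spent. This includes the stack game of \cite{Idziaszek}, and its versions with random coins and random turns.

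\begin{proposition}
There is a ranking of the unspent states such that activating a highest ranked bandit is optimal for both players.
\end{proposition}

\begin{proof}
We use a vanishing discount, as in \cite{KR}. Multiply all kernels by $\beta<1$ and put $b=(1+\max|r|)/(1-\beta)$. Allow a spent bandit to be activated, paying $-b$ and halting. Induction on the iterates $\varphi_n$ gives $|\varphi(x,-b)|\le b-1$ at unspent states. So spent states have the strictly lowest index $-b$, and index strategies are legal in the original game.

For two legal strategies, the modified payoff is
\[
\E\sum_s\beta^s\eps_sr_s-b\prod_i\E\big[\beta^{\zeta^i}\eps^i_{\zeta^i}\big],
\]
where the expectations refer to the original game and $\zeta^i$ is the time at which run $i$ halts or becomes spent. The last term does not depend on the strategies. By Theorem~\ref{thm:main}, index strategies therefore form a saddle point for the first term. By Proposition~\ref{prop:alg}, the indices are rational functions of $\beta$ on some interval $(\beta_0,1)$, so their order is eventually constant. Let $\beta\uparrow1$ and use dominated convergence.
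\end{proof}

\noindent\textbf{5. More than two players.} Suppose there are $q\ge2$ players and the bandits halt almost surely. Each reward is paid in equal shares by the mover's opponents, and a lost turn goes to a uniformly chosen opponent. Then index strategies, computed with $P=K-L/(q-1)$, form a subgame perfect equilibrium.

To see this, fix a player. Let $\eps_s$ be $1$ when he moves, $-1/(q-1)$ when another player moves, and $0$ after halting. A passing of the turn multiplies $\eps_s$ by $-1/(q-1)$ in conditional mean. This is clear if he was the mover, and otherwise it follows from $\frac1{q-1}-\frac{q-2}{(q-1)^2}=\frac1{(q-1)^2}$. So \eqref{eq:drift} holds, and $\ell=0$. If the others use index strategies, $M$ is a supermartingale, and it is a martingale if he uses one too.

\medskip\noindent\textbf{6. Projects with several moves, and branching.} A \emph{finite project} has finitely many states, none of which can be revisited. Each state $x$ has a finite nonempty set of moves $a$, with data $r_a,K_a,L_a$ as before. The mover chooses a project and a move in it. Define the profile by backward induction,
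\[
\varphi(x,m)=\max\Big\{m,\ \max_a\big(r_a+P_a\varphi(m)\big)\Big\}.
\]
It is piecewise linear and $1$-Lipschitz, constant near $-\infty$, and of slope $1$ near $+\infty$. Define $\rho,\psi,c,R$ and $V$ from it as above. The \emph{loss} of a move $a$ at $x$, and the total decrease of that loss, are
\[
\delta_a(m)=\varphi(x,m)-r_a-P_a\varphi(m)\ge0,\qquad
D_a=\int_\R\big(\delta_a'(m)\big)^-dm .
\]
Call the project \emph{regular} if $\delta_a(-\infty)\ge2D_a$ for every move at every state.

\begin{theorem}[The Reach of the Product Formula]\label{thm:choices}\leavevmode
\begin{enumerate}
\item[(a)] A game made of regular projects has value \eqref{eq:V}. A project of largest index $\rho$ has a move with $\delta_a=0$ on $(-\infty,\rho)$, and every such move is optimal.
\item[(b)] Conversely, suppose \eqref{eq:V} gives the value at all positions whenever a given project is played together with a stack from Example~\ref{ex:stack}. Then the project is regular.
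\item[(c)] Several regular projects, viewed as a single project, form a regular project. A state with only one move always satisfies the regularity inequality.
\end{enumerate}
\end{theorem}

The proof is in Section 6. Consider now branching bandits \cite{Weiss} of finite depth, in which a non-halting activation replaces a bandit by one of finitely many nonempty finite families of new bandits. By (c) and induction on the depth, they are regular. By (a), activating a bandit of largest index is optimal for both players.

\begin{remark}
For one controller, Whittle's condition \cite{Whittle} asks only for a move with $\delta_a=0$ below the index. Against an opponent this is not enough. Let $Y$ be the stack that pays $2$ and then $0$. Consider a project with two moves: collect $1$ and halt, or collect $2$, pass the turn and become $Y$. Its index is $1$, and the first move has zero loss for all $m\le1$. Yet beside a second copy of $Y$ the second move earns $2$, while both alternatives earn $1$.
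\end{remark}

\noindent\textbf{7. Partial rivalry.} As in \cite{BP}, let each player maximize his own rewards plus $\lambda$ times those of the other. The case $\lambda=1$ is the one-controller problem, and $\lambda=-1$ is our game. The index theorem holds at these two endpoints and nowhere between them.

\begin{proposition}\label{prop:lambda}
For each $\lambda\in(-1,1)$ there are three deterministic bandits such that no ranking of their states gives a subgame perfect equilibrium in all three games formed by two of them.
\end{proposition}

\begin{proof}
Take $w>(2-\lambda)/(1-\lambda^2)$. Bandit $A$ pays $1-\lambda w$ and passes the turn, and then pays $w$ and halts. Bandit $B$ pays $0$ and halts. Bandit $C$ pays $-1$, passes the turn and becomes $B$.

Whenever the reward $w$ is available it is taken, since the alternatives are worth $0$ or $\lambda w-1$. So starting $A$ is worth $1$ to the mover. Between $A$ and $B$ he therefore chooses $A$. Between $B$ and $C$ he chooses $B$, since $C$ is worth $-1$. Between $A$ and $C$, activating $C$ leaves the opponent with $A$ and $B$, and the opponent starts $A$. This is worth $-1+\lambda(1-\lambda w)+w>1$, so he chooses $C$. The three choices are strict and form a cycle.
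\end{proof}

\section{Proofs of auxiliary propositions}

For continuous $f$, the norm $\|f\|$ is the supremum of the sums
\begin{equation}\label{eq:sum}
\sum_{l<n}|f(m_{l+1})-f(m_l)|+|f(m_n)|,\qquad m_1<\dots<m_n .
\end{equation}
Inserting a point cannot decrease such a sum.

\begin{lemma}\label{lem:contract}
If $u$ and $v$ are continuous and non-increasing, then $\|u^+-v^+\|\le\|u-v\|$.
\end{lemma}

\begin{proof}
Consider a sum \eqref{eq:sum} for $f=u^+-v^+$. If $u$ and $v$ are positive at all its points, it equals the sum for $u-v$. Otherwise let $m_k$ be the first point at which $\min(u,v)\le0$. From $m_k$ on, $f$ has constant sign and $|f|$ is non-increasing. So the terms from $m_k$ on add up to $|f(m_k)|$, and we may assume $n=k$. If $k=1$, the sum is at most $|u(m_1)-v(m_1)|$. If $k>1$, we may first insert a point so that $\min(u,v)(m_k)=0$. Then $f=u-v$ at $m_1,\dots,m_k$, and the sum is at most $\|u-v\|$.
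\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:profile}]
If $f$ is $1$-Lipschitz, then $f(m)-m$ is non-increasing, and $\max\{m,f\}=m+(f-m)^+$. By Lemma~\ref{lem:contract}, the map $f\mapsto\max\{m,f\}$ does not increase $\|\cdot\|$-distances between $1$-Lipschitz functions.

We show by induction that $\varphi_n$ is jointly measurable and $1$-Lipschitz in $m$, and that
\[
\|\varphi_{n+1}(x,\cdot)-\varphi_n(x,\cdot)\|\le Q^n|r|(x).
\]
The estimates for smaller $n$ give $|\varphi_n-m^+|\le S$, so $P\varphi_n$ is well defined. Measurability and the Lipschitz bound pass to $\varphi_{n+1}$, because $Q\one\le1$. For $n=0$ the estimate follows from $\varphi_0=\max\{m,P\varphi_0\}$, as the constant function $r(x)$ has norm $|r(x)|$. For $n\ge1$ the left side is at most $\|P(\varphi_n-\varphi_{n-1})(x,\cdot)\|$. Applying $|Pf|\le Q|f|$ to each sum \eqref{eq:sum} bounds this by $Q\,Q^{n-1}|r|(x)$.

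Summing gives convergence and \eqref{eq:norm}, and dominated convergence gives \eqref{eq:solo}. If $f$ is another solution with $|f-m^+|\le S$, then $|f-\varphi|\le Q|f-\varphi|$. Iterating, $|f-\varphi|\le2Q^nS\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ratio}]
Put $m=\rho(x)$, which is finite by \eqref{eq:inf}. The process
\[
Z_t=\sum_{u<t}\eps_ur(X_u)+\eps_t\varphi(X_t,m)
\]
starts at $m$ and is uniformly integrable, because $|\varphi|\le|m|+S$. Its drift is $-\eps_t(\varphi-r-P\varphi)(X_t,m)$. The expression in parentheses is nonnegative, and by \eqref{eq:split} it vanishes when $\rho(X_t)\ge m$, in particular at $t=0$.

Let $\tau'\in\mathcal T_-$ and $\theta=\tau_+\wedge\tau'$. The drift is nonnegative before $\theta$. Also $\eps_\theta\varphi(X_\theta,m)\le\eps_\theta m$: if $\eps_\theta=1$, then $\theta=\tau_+$ and $\varphi=m$, and if $\eps_\theta=-1$ we use $\varphi\ge m$. Optional stopping gives
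\[
m\,(1-\E\,\eps_\theta)\le\E\sum_{t<\theta}\eps_tr(X_t).
\]
The factor $1-\E\,\eps_\theta$ is the denominator of the block value, and it is at least $h(x)>0$. So $\rho(x,\tau_+\wedge\tau')\ge m$. For $\theta=\tau\wedge\tau_-$ with $\tau\in\mathcal T_+$, the drift and terminal inequalities are both reversed, and $\rho(x,\tau\wedge\tau_-)\le m$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:alg}]
The right side of \eqref{eq:solo} is now a contraction in the maximum norm, so the equation has only one solution. Put $m^*=r(z)/d(z)$. For $m\ge m^*$ we have $r\le md$, so the constant $m$ is that solution. All indices are therefore at most $m^*$. The function $r(z)+P\varphi(z,m)-m$ vanishes at $m^*$, and it is strictly decreasing because $h(z)>0$. Hence $\rho(z)=m^*$.

For $x\ne z$,
\[
\sum_{y\ne z}|P'(x,y)|\le\sum_{y\ne z}Q(x,y)+Q(x,z)\,\frac{\sum_{y\ne z}Q(z,y)}{1-Q(z,z)}\le Q\one(x)<1 .
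\]
So the positive and negative parts of $P'$ define a bandit with positive halting probabilities. For $m\le m^*$, solve the equation $\varphi(z,m)=r(z)+P\varphi(z,m)$ for $\varphi(z,m)$, and substitute the result in \eqref{eq:solo} at the other states. This gives \eqref{eq:solo} for $(P',r')$. The two profiles thus agree on $E\setminus\{z\}$ for $m\le m^*$, and both equal $m^*$ at $m^*$. Hence the indices agree. Each elimination takes $O(|E|^2)$ operations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:choices}]
The game has bounded length. By backward induction, $V$ is the value at all positions if and only if, at each position, the costs $g_a=V-r_a-P_aV$ are all nonnegative and one of them is zero. The moves of cost zero are then optimal. Formula \eqref{eq:sep} still holds. For a move $a$ of project $i$, with $C$ and $\Psi$ as in Theorem~\ref{thm:cost} and $d_a=1-P_a\one$, it gives
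\begin{equation}\label{eq:costa}
g_a=\delta_a(-\infty)+d_aC+\int_\R\delta_a'(m)\big(1-\Psi(m)\big)\,dm .
\end{equation}

(a) Since $0\le1-\Psi\le2$, we have $g_a\ge\delta_a(-\infty)-2D_a\ge0$. Suppose $\delta_a(m_0)=0$. Then $D_a\ge\delta_a(-\infty)\ge2D_a$, so $D_a=0$, and $\delta_a$ vanishes on $(-\infty,m_0]$. For every $m_0<\rho$ some move has $\delta_a(m_0)=0$. There are finitely many moves, so one of them has $\delta_a=0$ on $(-\infty,\rho)$.

Take such a move in a project of largest index. If $\rho<\infty$, then $C=0$ and $\Psi=1$ above $\rho$. If $\rho=\infty$, then $\delta_a\equiv0$, and so $d_a=0$, since $d_a$ is the slope of $\delta_a$ near $+\infty$. In both cases $g_a=0$.

(b) Fix a move $a$. The function $\delta_a$ is piecewise linear, constant near $-\infty$ and non-decreasing near $+\infty$. Up to finitely many points, the set $\{\delta_a'<0\}$ is thus a finite union of bounded intervals with distinct endpoints $b_1>\dots>b_{2k}$. Use the stack of Example~\ref{ex:stack} with these numbers, and with $b$ below all breakpoints of $\delta_a$. Then $C=0$, and almost everywhere $\Psi=-1$ where $\delta_a'<0$ and $\Psi=1$ where $\delta_a'>0$. By \eqref{eq:costa}, $g_a=\delta_a(-\infty)-2D_a$, and this must be nonnegative.

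(c) The profile of the combined project at $m$ is the value of the game made of its components and one more bandit, which pays $m$ and halts. By (a), this value is
\[
\sum_ic^i+\int_\R\Big(H(u)-\one_{\{u\ge m\}}\prod_i\psi^i(u)\Big)\,du .
\]
So the combined project has slope $\prod_i\psi^i$ and surplus $\sum_ic^i$. Formula \eqref{eq:V} for the combined project and a stack therefore coincides with \eqref{eq:V} for the components and that stack. By (a) it is the value, and by (b) the combined project is regular. Here the added bandits are regular because they have one move per state: if $a$ is the only move at a state, then $\delta_a=(m-r_a-P_a\varphi)^+$ is non-decreasing, so $D_a=0$.
\end{proof}

\end{document}
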